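# ON THE EXACT ACCURACY OF GAUSSIAN APPROXIMATION OF THE NADARAYA–WATSON ESTIMATE IN POISSON REGRESSION

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how closely, uniformly on $[a,1-a]$, the Nadaraya–Watson estimate of a Poisson regression function can be coupled with the Gaussian process having the same mean and covariance. The design is equidistant, the kernel is normal, and the regression function has bounded variation and is bounded away from zero. For bandwidths $b_n=n^{-\gamma}$, $0<\gamma<1/2$, $\gamma\ne1/4$, the best error in probability is $e^{-L_n}$ with $L_n$ of order $\min(nb_n^2,b_n^{-2})$. For $1/4<\gamma<1/2$ the limit of the least probability of failure is found explicitly. The proof rests on a local limit theorem for about $\sqrt n$ Fourier coefficients of count data at the scale $\exp(-\sqrt n/\log^6n)$.

2020 *Mathematics Subject Classification.* Primary 60F17; Secondary 60F05, 62G08.

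*Key words and phrases.* Poisson regression function; Nadaraya–Watson estimate; Strong approximation; Local limit theorem; Total variation.

---

Consider independent counts $Y_1,\dots,Y_n$, where $Y_j$ has the Poisson distribution with mean $\lambda_j=\lambda(x_j)$ and $x_j=(2j-1)/(2n)$. The Nadaraya–Watson estimate of the regression function $\lambda(x)$, with kernel $K$ and bandwidth $b=b_n$, is

$$\widehat\lambda_n(x)=\sum_{j=1}^nK\Big(\frac{x-x_j}{b}\Big)Y_j\Big/\sum_{j=1}^nK\Big(\frac{x-x_j}{b}\Big).$$

Babilua and Nadaraya [1] showed, for compactly supported kernels and smooth positive $\lambda$, that its normalized integrated error converges to a Wiener process in $C[a,1-a]$, $0<a<1/2$, when $nb^2\to\infty$ and $nb^4\to0$. This gives the limit laws of continuous functionals of that error.

Behind such results lies the question of how far the estimate itself is from being Gaussian. Let $\widetilde\lambda_n$ be given by the same formula with the $Y_j$ replaced by independent $Z_j\sim N(\lambda_j,\lambda_j)$. It is the Gaussian process with the mean and covariance of $\widehat\lambda_n$. Put

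$$\rho_n(\varepsilon)=\inf\mathbf P\Big\{\max_{a\le x\le1-a}|\widehat\lambda_n(x)-\widetilde\lambda_n(x)|>\varepsilon\Big\},$$

where the infimum is over all joint constructions of the two samples.

The standard bound is $\rho_n(C\log n/(nb))\to0$. It follows by partial summation from the Komlós–Major–Tusnády theorem [6] in Sakhanenko's form [15]. For kernel estimates based on identically distributed data, the same rate is the benchmark in the work of Rio [14] and of Cattaneo and Yu [3].

We show that for the normal kernel the true error is exponentially small, and we find the order of the exponent. Two different obstructions determine it: the skewness of the counts, and the fact that they are integers. They change places at $nb^4\asymp1$. The Hungarian construction has a polynomially small exceptional probability, whereas our results concern the limit of that probability.

The following conditions are used.

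1⁰. $K(x)=(2\pi)^{-1/2}e^{-x^2/2}$.

2⁰. $\lambda(x)$ has bounded variation on $[0,1]$, and $\inf\lambda(x)>0$.

3⁰. $nb^2/\log n\to\infty$ and $b^2\log n\to0$.

**Theorem 1.** *Let conditions* 1⁰–3⁰ *hold, let $0<a<1/2$, and let $\Phi$ be the standard normal distribution function.*

(a) *If $nb^4\log^{12}n\to0$, then for every $t>0$*

$$\lim_{n\to\infty}\rho_n\big(e^{-tnb^2}\big)=2\Phi\Bigg(\frac1{4\pi}\Big(t\int_a^{1-a}\frac{dx}{\lambda(x)}\Big)^{1/2}\Bigg)-1.\tag{1}$$

(b) *There is $t_0=t_0(a)$ such that $\rho_n(e^{-t_0/b^2})\to1$. If $nb^4/\log^{12}n\to\infty$, then $\rho_n(e^{-t/b^2})\to0$ for every $t<a^2/2$.*

(c) *If $L_n=o\big(\min\{nb^2,\ b^{-2},\ \sqrt n/\log^6n\}\big)$, then $\rho_n(e^{-L_n})\to0$.*

Up to logarithms, the range of bandwidths in (a) is the one used in [1]. Since $\rho_n$ is monotone, we obtain the following.

**Corollary 1.** *Assume* 1⁰ *and* 2⁰*. Let $b=n^{-\gamma}$, $0<\gamma<1/2$, and $\mu=\min(2\gamma,1-2\gamma)$. Then $\rho_n(e^{-L_n})\to1$ if $L_n/n^\mu\to\infty$. Also $\rho_n(e^{-L_n})\to0$ if $\gamma\neq1/4$ and $L_n=o(n^\mu)$, or if $\gamma=1/4$ and $L_n=o(n^\mu/\log^6n)$.*

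For the usual bandwidth $b=n^{-1/5}$, the best error lies between $\exp(-Cn^{2/5})$ and $\exp(-cn^{2/5})$. The standard bound is $Cn^{-4/5}\log n$.

Theorem 1 is derived from a local limit theorem in dimension of order $\sqrt n$ (Theorem 2 below). That this dimension is critical for normal approximation goes back to Portnoy [12]. Bubeck and Ganguly [2] proved an entropic limit theorem for projections of independent variables, under a spectral gap condition which excludes counts. A transition profile like (1) was found by Rácz and Richey [13] for Wishart matrices. For discrete coefficients, Konyagin and Schlag [7] and Cook and Nguyen [4] treat boundedly many trigonometric sums at polynomially small scales.

Here we need about $\sqrt n$ sums, each to $\sqrt n/\log^6n$ digits. Up to the logarithmic factor, this is the entropy of the whole sample. The main step is in Lemmas 1 and 2. It borrows noise-shaping filters from sigma-delta quantization (Güntürk [5]) and Gaussian sums over lattices from Micciancio and Regev [8]. The recursive count of integer sequences is in the spirit of the Erdős–Kahane argument (see [11]).

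We now fix the notation. Lemmas 1–3 and Theorem 2 use only condition 2⁰. Fix $\kappa>0$ and $0<\alpha<1/2$, take $n$ large, and put

$$\omega=\frac{\kappa}{\sqrt n},\qquad\delta=e^{-\sqrt n/\log^6n},\qquad\epsilon=\sqrt\omega\,\log n,\qquad k=\lceil\log^4n\rceil,\qquad N=k\lfloor n/k\rfloor.$$

The indices $1,\dots,N$ are read cyclically, and $J=\{j:\alpha\le x_j\le1-\alpha\}$. Positive constants $c,C$ do not depend on $n$. For vectors, $|\cdot|$ and $|\cdot|_\infty$ are the Euclidean and maximum norms. For matrices, $\|\cdot\|$ and $\|\cdot\|_2$ are the operator and Hilbert–Schmidt norms.

Let $V\subset\mathbb R^N$ consist of the real vectors that are linear combinations of $(e^{i\theta j})_j$ with $\theta\in(2\pi/N)\mathbb Z$, $|\theta|\le\omega$. Its dimension is $m\sim N\omega/\pi$, so $m\omega\asymp N\omega^2\asymp1$. Let $P$ be the orthogonal projection onto $V$, with columns $v_j$. Then $|v_j|^2=m/N$ and $|P_{j,j+d}|\le C\min(\omega,1/|d|)$ for $|d|\le N/2$. Determinants and integrals are taken on $V$.

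Let $\mathcal C_1,\dots,\mathcal C_k$ be the residue classes modulo $k$. Since $k\omega<\pi$, each class $\mathcal C$ satisfies

$$k\sum_{j\in\mathcal C}\varphi_j^2=|\varphi|^2,\qquad\varphi\in V.\tag{2}$$

**Lemma 1.** *Let $\mathcal C$ be a residue class. For integer vectors $z=(z_j)_{j\in\mathcal C}$ vanishing outside $J$, put*

$$d^2(z)=\min_{\varphi\in V}\Big\{k\sum_{j\in\mathcal C}(\varphi_j-2\pi z_j)^2+\delta^2|\varphi|^2\Big\}.$$

*Then for every fixed $c_0>0$ we have $\sum_{z\ne0}e^{-c_0d^2(z)}\le e^{-ck}$.*

*Proof.* Let $r=\lfloor\sqrt n/\log^5n\rfloor$ and

$$g(w)=\frac{1-w}{1-(1-1/r)w}.$$

On the unit circle, $|g|^r\le(1-1/(2r))^{-r}\le2$ and $|g(e^{i\theta})|\le r|\theta|$. On the circle $|w|=1+1/(2r)$ the denominator has modulus at least $1/(2r)$, so $|g|\le1+2|w|\le4$. Hence the $l$-th Taylor coefficient of $g^r$ has modulus at most $4^re^{-l/(3r)}$. The sum of these bounds over $l>12r^2$ is at most $e^{-r}$.

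The Taylor polynomial $h(w)=\sum_{l\le12r^2}h_lw^l$ of $g^r$ therefore has real coefficients and satisfies

$$h_0=1,\qquad|h(e^{i\theta})|\le3\ \text{ for all }\theta,\qquad|h(e^{i\theta})|\le2e^{-r}\ \text{ for }|\theta|\le\frac1{er}.$$

Identify $\mathcal C$, in its natural order, with the cyclic group of order $N/k$. The restriction $\varphi_{\mathcal C}$ of $\varphi\in V$ has frequencies of modulus at most $k\omega\le1/(er)$. By Parseval's identity, the cyclic convolution $h*z$ satisfies

$$2\pi|h*z|\le3|\varphi_{\mathcal C}-2\pi z|+2e^{-r}|\varphi|.$$

As $\sqrt k\,e^{-r}\le\delta$, this gives $d^2(z)\ge ck|h*z|^2$.

The arc $\mathcal C\setminus J$ has at least $cn/k>12r^2$ elements. So for $j\in\mathcal C\cap J$, the coordinate $(h*z)_j$ is $z_j$ plus a linear combination of *earlier* coordinates of $z$. By Poisson's summation formula, $\sum_{l\in\mathbb Z}e^{-s(l+x)^2}$ is largest at $x=0$. Keep only the coordinates of $h*z$ in $J$, and sum over the $z_j$ from the last to the first. We get

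$$\sum_ze^{-c_0d^2(z)}\le\Big(\sum_{l\in\mathbb Z}e^{-ckl^2}\Big)^N\le(1+3e^{-ck})^N.$$

The term $z=0$ equals $1$, and $k/\log n\to\infty$. The assertion follows. □

**Lemma 2.** *Let $D=\operatorname{diag}(D_j)$, where $c\le D_j\le C$ and $\sum_j|D_{j+1}-D_j|\le n^{1/3}$. Put $A_D=PDP+\delta^2P$ and*

$$F(\varphi)=\exp\Big\{-\sum_{j\in J}D_j(1-\cos\varphi_j)-\frac12\sum_{j\notin J}D_j\varphi_j^2-\frac{\delta^2}2|\varphi|^2\Big\}.$$

*Then, uniformly in $D$,*

$$\int_{|\varphi|_\infty>\epsilon}F(\varphi)\,d\varphi\le(2\pi)^{m/2}(\det A_D)^{-1/2}e^{-c\log^2n}.$$

*Proof.* Let $E=\{\varphi\in V:|\varphi|_\infty>\epsilon\}$ and $\beta_j=kD_j$. Define $F_\nu$ like $F$, with both sums restricted to $\mathcal C_\nu$ and with $\beta_j$ in place of $D_j$. Then $F=\prod_\nu F_\nu^{1/k}$, and Hölder's inequality gives

$$\int_EF\le\prod_{\nu=1}^k\Big(\int_EF_\nu\Big)^{1/k}.\tag{3}$$

We first bound $F_\nu$ by a sum of Gaussian functions. For $|x|\le\pi$ and $\beta>0$,

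$$e^{-\beta(1-\cos x)}\le\tfrac12e^{-(\beta+\sqrt\beta)x^2/2}+\tfrac12e^{-(\beta-\sqrt\beta)x^2/2}+e^{-\sqrt\beta/10}e^{-\beta x^2/10}.\tag{4}$$

Indeed, if $u=\beta x^4\le1$, use $1-\cos x\ge x^2/2-x^4/24$ and $e^{u/24}\le1+u/8\le\cosh(\sqrt u/2)$. If $u>1$, use $1-\cos x\ge x^2/5$.

By (4) and periodicity,

$$F_\nu(\varphi)\le\sum_sw(s)\sum_z\exp\Big\{-\frac12\sum_{j\in\mathcal C_\nu}s_j(\varphi_j-2\pi z_j)^2-\frac{\delta^2}2|\varphi|^2\Big\}.$$

Here $z$ is as in Lemma 1, and $s_j=\beta_j$ for $j\notin J$. For $j\in J$, the variable $s_j$ takes the values $\beta_j+\sqrt{\beta_j}$, $\beta_j-\sqrt{\beta_j}$, $\beta_j/5$ with weights $1/2$, $1/2$, $e^{-\sqrt{\beta_j}/10}$. The product of the weights is $w(s)$.

Put $B_s=\sum_{j\in\mathcal C_\nu}s_jv_jv_j^\top+\delta^2P$. All $s_j$ are of order $k$, so $cP\le B_s\le CP$ by (2). Completing the square, we see that the term with given $s$ and $z$ has integral at most

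$$(2\pi)^{m/2}(\det B_s)^{-1/2}e^{-cd^2(z)}.$$

The terms $z\ne0$ are summed by Lemma 1. For $z=0$ we use the restriction to $E$. Under $N(0,B_s^{-1})$ each $\varphi_j$ has variance at most $C\omega$, so $E$ has probability at most $e^{-c\log^2n}$. Thus

$$\int_EF_\nu\le(2\pi)^{m/2}e^{-c\log^2n}\sum_sw(s)(\det B_s)^{-1/2}.\tag{5}$$

Let $A_\nu$ be the matrix $B_s$ with all $s_j=\beta_j$. We next show that

$$\sum_sw(s)(\det B_s)^{-1/2}\le C(\det A_\nu)^{-1/2}.\tag{6}$$

Changing one $s_j$ multiplies the determinant by $1+O(k\omega)$. The values $\beta_j/5$ can therefore be removed, one index at a time, at the total cost of a factor $(1+2e^{-c\sqrt k})^N\le2$. What remains is $(\det A_\nu)^{-1/2}\,\mathbf E\det(I+B)^{-1/2}$, where

$$B=\sum_{j\in\mathcal C_\nu\cap J}\xi_j\sqrt{\beta_j}\,u_ju_j^\top,\qquad u_j=A_\nu^{-1/2}v_j,$$

and the $\xi_j$ are independent symmetric signs.

Since $\sum\beta_ju_ju_j^\top\le I$, we have $\|B\|\le C/\sqrt k$. Hence

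$$\det(I+B)^{-1/2}\le\exp\big(-\tfrac12\operatorname{tr}B+\tfrac12\operatorname{tr}B^2\big).$$

The trace of $B$ is a linear form in the signs, and its squared coefficients sum to $O(N\omega^2)$. So $\mathbf Ee^{-\operatorname{tr}B}\le C$.

Further, $\operatorname{tr}B^2=\xi^\top M\xi$, where $M_{jl}=\sqrt{\beta_j\beta_l}\,\langle u_j,u_l\rangle^2$. The matrix $M$ is positive semidefinite, its trace is $O(N\omega^2)$, and its row sums are $O(\omega)$. With an independent standard normal vector $G$,

$$\mathbf Ee^{\xi^\top M\xi}=\mathbf Ee^{\sqrt2\langle G,M^{1/2}\xi\rangle}\le\mathbf Ee^{G^\top MG}\le e^{2\operatorname{tr}M}\le C.$$

The Cauchy–Schwarz inequality now proves (6).

It remains to compare $A_\nu$ with $A_D$. Write $k\mathbf 1_{\mathcal C_\nu}(j)-1=t_j-t_{j-1}$ with a periodic sequence $|t_j|\le k$. Let $S$ be the cyclic shift on $V$, so that $Sv_j=v_{j+1}$ and $\|S-I\|\le\omega$. Partial summation gives

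$$A_\nu-A_D=\sum_jt_j(D_j-D_{j+1})v_jv_j^\top+W-SWS^\top,\qquad W=\sum_jt_jD_{j+1}v_jv_j^\top.$$

As $\|W\|\le Ck$, we get $\|A_\nu-A_D\|_2\le Ck\omega(n^{1/3}+\sqrt m)\to0$. Therefore, uniformly in $\nu$,

$$\log\det A_\nu=\log\det A_D+\operatorname{tr}A_D^{-1}(A_\nu-A_D)+o(1).$$

The average of the $A_\nu$ is exactly $A_D$, so the traces cancel on averaging. Thus $\prod_\nu(\det A_\nu)^{1/k}\sim\det A_D$. Together with (3), (5) and (6), this proves the lemma. □

Put $\Lambda=\operatorname{diag}(\lambda_1,\dots,\lambda_N)$ and $A=P\Lambda P+\delta^2P$. Let $\Gamma$ be the inverse of $A$ on $V$, extended by zero on $V^\perp$. Since $0\le\Gamma\le CP$,

$$|\Gamma_{jl}|\le C\omega,\qquad\sum_l\Gamma_{jl}^2\le C\omega,\qquad\sum_{j,l}a_ja_l\Gamma_{jl}^2\le C\omega\sum_ja_j^2\tag{7}$$

for all real $a_j$. The last inequality follows from the second, and the same bounds hold for $P$.

For a centered normal variable $\xi$ of variance $v$, write $[\xi]_2=\xi^2-v$ and $[\xi]_3=\xi^3-3v\xi$. For jointly normal centered variables, $\mathbf E[\xi]_l[\xi']_l=l!\,(\mathbf E\xi\xi')^l$. Let $\tau,\varphi,\varphi'$ be independent $N(0,\Gamma)$ vectors. Define

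$$T=\frac16\sum_{j\in J}\lambda_j[\tau_j]_3,\qquad U=\frac16\sum_{j\in J}\lambda_j\big(-3\tau_j[\varphi_j]_2+3i[\tau_j]_2\varphi_j-i[\varphi_j]_3\big),$$

and let $U'$ be $U$ with $\varphi'$ in place of $\varphi$. The variance terms cancel in the sum, so

$$T+U=\frac16\sum_{j\in J}\lambda_j(\tau_j+i\varphi_j)^3.\tag{8}$$

Finally, put

$$\sigma^2=\sigma^2(\kappa,\alpha)=\frac{\kappa^2}{8\pi^2}\int_\alpha^{1-\alpha}\frac{dx}{\lambda(x)}.$$

**Lemma 3.** *We have $\|\Gamma\Lambda-P\|_2^2=O(\log n)$. The variables $T$, $\operatorname{Re}U$, $\operatorname{Im}U$, $\operatorname{Re}U'$, $\operatorname{Im}U'$ converge jointly in distribution to independent centered normal variables with variances $\sigma^2,3\sigma^2,4\sigma^2,3\sigma^2,4\sigma^2$.*

*Proof.* By 2⁰, $\sum_j|\lambda_j-\lambda_{j+d}|\le C|d|$. Hence

$$\|P\Lambda-\Lambda P\|_2^2=\sum_{j,l}P_{jl}^2(\lambda_j-\lambda_l)^2=O(\log n).$$

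The first assertion follows from the identity $\Gamma\Lambda-P=\Gamma(P\Lambda-\Lambda P)(I-P)-\delta^2\Gamma$.

If two matrices $B,B'$ have entries $O(\omega)$ and Hilbert–Schmidt norms $O(\sqrt m)$, then

$$\sum_{j,l}|B_{jl}^3-B_{jl}'^{\,3}|\le C\omega\sqrt m\,\|B-B'\|_2\le Cm^{-1/2}\|B-B'\|_2.\tag{9}$$

Consequently,

$$\mathbf ET^2=\frac16\sum_{j,l\in J}\lambda_j\lambda_l\Gamma_{jl}^3=\frac16\sum_{j,l\in J}\lambda_j\lambda_l^{-2}P_{jl}^3+o(1)=\frac16\sum_{j\in J}\frac1{\lambda_j}\sum_{l=1}^NP_{jl}^3+o(1).$$

The last step costs $O(\omega\log n)$, because the sequence $\lambda_l^{-2}\mathbf 1_J(l)$ has bounded variation. The inner sum is $N^{-2}$ times the number of triples of frequencies of $V$ with sum zero. It is asymptotic to $3m^2/(4N^2)\sim3\omega^2/(4\pi^2)$. Thus $\mathbf ET^2\to\sigma^2$.

The three sums that form $U$, without the factors $i$, have variances $3\mathbf ET^2$, $3\mathbf ET^2$ and $\mathbf ET^2$. Together with $T$ and the three sums forming $U'$, they are seven orthogonal elements of the third Wiener chaos.

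We use the theorems of Nualart and Peccati [9] and Peccati and Tudor [10]: a vector of such elements with convergent covariance matrix is asymptotically normal if the contractions $f\otimes_1f$ and $f\otimes_2f$ of each symmetric kernel $f$ tend to zero in norm. Regard $f$ as a map from vectors to matrices. Both contractions then have norm at most $\|f\|\,\|f\|_2$, and $\|f\|_2=O(1)$.

Up to a constant, each of our kernels is the symmetrization of a tensor $\sum_{j\in J}\lambda_jf_j\otimes f_j'\otimes f_j''$ in which each of the three families has Gram matrix $\Gamma$. For a unit vector $u$, (7) gives

$$\Big\|\sum_{j\in J}\lambda_j\langle f_j,u\rangle f_j'\otimes f_j''\Big\|_2^2\le C\omega\sum_j\langle f_j,u\rangle^2\le C\omega.$$

The same holds for any order of the factors. Hence $\|f\|\to0$. □

We can now state the local limit theorem. Let $X_1,\dots,X_N$ be independent, with $X_j=Y_j-\lambda_j$ for $j\in J$ and $X_j\sim N(0,\lambda_j)$ for $j\notin J$. Let $G$ be an independent standard normal vector. Denote by $p$ the density on $V$ of

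$$y=P(X+\delta G).\tag{10}$$

Denote by $q$ the $N(0,A)$ density, which is the density of (10) when the $Y_j$ are replaced by the $Z_j$. Under $q$, the vector $\tau=\Gamma y$ has law $N(0,\Gamma)$. In this way we regard $T$ as a polynomial in $y$.

**Theorem 2.** *Under condition* 2⁰*, for fixed $\kappa>0$ and $0<\alpha<1/2$,*

$$\frac{p(y)}{q(y)}-e^{T(y)-\sigma^2/2}\to0\quad\text{in $q$-probability.}\tag{11}$$

*Consequently, $p/q$ is uniformly integrable under $q$, the law of $T$ under $p$ tends to $N(\sigma^2,\sigma^2)$, and*

$$\frac12\int|p-q|\to2\Phi(\sigma/2)-1.\tag{12}$$

*Proof.* For $\zeta\in V+iV$, the Laplace transform of $p$ is $\exp\{\zeta^\top A\zeta/2+R(\zeta)\}$, where

$$R(\zeta)=\sum_{j\in J}\lambda_j\big(e^{\zeta_j}-1-\zeta_j-\zeta_j^2/2\big).$$

Since $\delta>0$, it is integrable over the plane $\operatorname{Re}\zeta=\tau$. Inversion on this plane with $\tau=\Gamma y$ gives the exact formula

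$$\frac{p(y)}{q(y)}=\mathbf E\big[e^{R(\tau+i\varphi)}\,\big|\,\tau\big],\qquad\varphi\sim N(0,\Gamma).\tag{13}$$

From now on $y$ has density $q$. With probability tending to one,

$$|\tau|_\infty\le\epsilon,\qquad|\tau|^2\le Cm.\tag{14}$$

Consider first the part of (13) where $|\varphi|_\infty>\epsilon$. Take $D_j=\lambda_je^{\tau_j}$ for $j\in J$ and $D_j=\lambda_j$ otherwise. Under (14), the variation of $D$ is at most $C+C\sqrt N\omega|\tau|=O(n^{1/4})$, so Lemma 2 applies. Moreover,

$$|e^{R(\tau+i\varphi)}|\,e^{-\varphi^\top A\varphi/2}=e^{R(\tau)}F(\varphi).$$

The modulus of this part of (13) is therefore at most

$$e^{R(\tau)}\Big(\frac{\det A}{\det A_D}\Big)^{1/2}e^{-c\log^2n}.\tag{15}$$

By (7) and (14), $\|A_D-A\|=O(\epsilon)$ and $\|A_D-A\|_2^2\le C\omega|\tau|^2\le C$. Since $e^x-1\ge x$,

$$\log\frac{\det A_D}{\det A}\ge\operatorname{tr}\Gamma(A_D-A)-C\ge\sum_{j\in J}\lambda_j\Gamma_{jj}\tau_j-C.$$

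On the other hand,

$$R(\tau)\le T+\frac12\sum_{j\in J}\lambda_j\Gamma_{jj}\tau_j+C\sum_j\tau_j^4,\qquad\mathbf E\sum_j\tau_j^4\le C.$$

Hence (15) tends to zero in probability.

Consider next the convex set $\mathcal B=\{|\tau|_\infty\le\epsilon,\ |\varphi|_\infty\le\epsilon\}$, whose probability tends to one. Put $\zeta=\tau+i\varphi$. By (8), $R(\zeta)=T+U+R_4$, where on $\mathcal B$

$$R_4=\frac1{24}\sum_{j\in J}\lambda_j\zeta_j^4+O(N\epsilon^5),\qquad N\epsilon^5\to0.$$

We have $\mathbf E\zeta_j\zeta_l=0$ and $\mathbf E\zeta_j\bar\zeta_l=2\Gamma_{jl}$. Therefore

$$\mathbf E\Big|\sum_{j\in J}\lambda_j\zeta_j^4\Big|^2\le C\sum_{j,l}\Gamma_{jl}^4\le CN\omega^3\to0,$$

and $R_4\to0$ in probability.

On $\mathcal B$, the function $\operatorname{Re}R_4$ has Lipschitz constant $O(\sqrt N\epsilon^3)=o(1)$. Extend it to $V\times V$ with the same constant. The median of the extension tends to zero, so Gaussian concentration shows that $e^{R_4}\mathbf 1_{\mathcal B}$ has bounded moments of every fixed order.

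For $\tau$ satisfying (14), $\operatorname{Re}U$ is a centered quadratic form in a standard normal vector. Its matrix has operator norm $O(\epsilon)$ and, by (7), Hilbert–Schmidt norm $O(1)$. Thus $e^U$ has bounded conditional moments of every fixed order.

Fix $s>0$, and let $H$ be the event that (14) holds and $|T|\le s$. Put $W=e^{R(\zeta)}\mathbf 1_{\mathcal B}$, define $W'$ likewise with $\varphi'$, and put $\Theta=e^{T-\sigma^2/2}$. Conditional independence gives

$$\mathbf E\big[\mathbf 1_H\,|\mathbf E(W\mid\tau)-\Theta|^2\big]=\mathbf E\big[\mathbf 1_H(W-\Theta)(\overline{W'}-\Theta)\big].$$

The moment bounds allow us to pass to the limit by Lemma 3. In the limit, $T,U,U'$ are independent and

$$\mathbf Ee^U=e^{(3\sigma^2-4\sigma^2)/2}=e^{-\sigma^2/2}.$$

So the right-hand side tends to zero. As $s$ is arbitrary, (11) follows.

The nonnegative variables $p/q$ have mean one and converge in distribution to a variable of mean one. They are therefore uniformly integrable, and (11) gives the limit law of $T$ under $p$. Finally, with a standard normal $\xi$,

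$$\frac12\int|p-q|=\mathbf E_q(1-p/q)_+\to\mathbf E\big(1-e^{\sigma\xi-\sigma^2/2}\big)_+=2\Phi(\sigma/2)-1.\qquad\square$$

*Proof of Theorem 1.* Put $K_b(x)=b^{-1}K(x/b)$ and

$$f(x)=\frac1n\sum_{j=1}^nK_b(x-x_j)(Y_j-Z_j),\qquad\Delta=\max_{a\le x\le1-a}|f(x)|.$$

The Riemann sums $n^{-1}\sum_jK_b(x-x_j)$ tend to $1$ uniformly on $[a,1-a]$. So $\Delta$ is within a factor $2$ of the distance in the definition of $\rho_n$. In any coupling, all observations and auxiliary normal variables are at most $n$ in modulus with probability tending to one. We work on this event. A quantity is called *negligible* if it is $O(n^{-s})$ for every $s$.

*Upper bounds.* Fix $\kappa>0$ and $0<\alpha<a$. Take a maximal coupling of $y\sim p$ and $y'\sim q$. Using conditional distributions, extend it to the vectors $(X,G)$ and $(X',G')$ that define $y$ and $y'$ in (10). For $j\in J$ put $Y_j=\lambda_j+X_j$ and $Z_j=\lambda_j+X_j'$. Generate the remaining observations independently. On the event $y=y'$,

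$$|P(X-X')|\le n^C\delta.$$

Define $x_j=(2j-1)/(2n)$ for all integers $j$, and let $\psi(s)=e^{-s^2/2}$ be the Fourier transform of $K$. By Poisson's summation formula, the periodized weights are

$$w_j(x)=\frac1n\sum_{l\in\mathbb Z}K_b(x-x_{j+lN})=\frac1N\sum_{\theta\in(2\pi/N)\mathbb Z}\psi(nb\theta)\,e^{i\theta(j-1/2-nx)}.$$

Let $x\in[a,1-a]$. The sums $f(x)$ and $\sum_{j\le N}w_j(x)(X_j-X_j')$ differ only in terms whose design points lie at distance at least $a-\alpha$ from $x$. The part of $w(x)$ with $|\theta|\le\omega$ belongs to $V$ and has bounded entries. The remaining part has entries $O(e^{-\kappa^2nb^2/2})$. By (12), outside an event of probability at most $2\Phi(\sigma(\kappa,\alpha)/2)-1+o(1)$,

$$\Delta\le n^C\Big(e^{-\kappa^2nb^2/2}+e^{-(a-\alpha)^2/(2b^2)}+e^{-\sqrt n/\log^6n}\Big).\tag{16}$$

By 3⁰, $\log n$ is of smaller order than each of the three exponents.

In case (a), the first term of (16) dominates. Take $\kappa^2>2t$, let $n\to\infty$, and then let $\kappa^2\downarrow2t$ and $\alpha\uparrow a$. This gives the upper bound in (1).

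If $nb^4/\log^{12}n\to\infty$, the second term dominates. Given $t<a^2/2$, choose $\alpha$ with $(a-\alpha)^2>2t$. Letting $n\to\infty$ and then $\kappa\downarrow0$ proves the second assertion of (b). In the same way, with $\alpha=a/2$, we obtain (c).

*The lower bound in* (a). Fix $\kappa$ with $\kappa^2<2t$, and take $\alpha=a$. Consider any sequence of couplings of the two samples, and let $E=\{\Delta\le2e^{-tnb^2}\}$. Form $y$ from the $Y_j$ and $y'$ from the $Z_j$ by (10). Use the same auxiliary normal variables for both, independent of the pair of samples. Then

$$y\sim p,\qquad y'\sim q,\qquad y-y'=P\big((Y-Z)\mathbf 1_J\big).$$

We show that $E$ forces $T(y)$ and $T(y')$ to be close.

Fix a small $\eta>0$. Put $\Omega=(1-\eta)\kappa\sqrt n$ and

$$K^*(x)=\frac{\sin\Omega x}{\pi x}\,e^{-\eta x^2/(2b^2)}.$$

The Fourier transform $\chi$ of $K^*$ is the convolution of $\mathbf 1_{[-\Omega,\Omega]}$ with the $N(0,\eta/b^2)$ density. We have $K^*=L*K_b$, where $L$ has Fourier transform $\chi(s)e^{b^2s^2/2}$. Use the identity

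$$-\frac{(s-u)^2}{\eta}+s^2=-\frac{1-\eta}{\eta}\Big(s-\frac u{1-\eta}\Big)^2+\frac{u^2}{1-\eta},$$

invert the Fourier transform in $s$, and integrate over $|u|\le\Omega$. This gives

$$|L(x)|\le C\sqrt n\,\exp\Big\{\frac{\kappa^2nb^2}2-\frac{\eta x^2}{2b^2}\Big\}.$$

Let $J_\eta=\{j:a+\eta\le x_j\le1-a-\eta\}$. Split the integral $L*f$ into the parts over $[a,1-a]$ and over its complement. On $E$, for $j\in J_\eta$, we get

$$\Big|\frac1n\sum_{l=1}^nK^*(x_j-x_l)(Y_l-Z_l)\Big|=|L*f(x_j)|\le n^Ce^{\kappa^2nb^2/2}\big(e^{-tnb^2}+e^{-\eta^3/(2b^2)}\big).\tag{17}$$

This is negligible, by 3⁰ and because $\kappa^2<2t$ and $nb^4\to0$.

Let $Q$ be the circulant matrix with entries $Q_{jl}=n^{-1}\sum_{d\in\mathbb Z}K^*(x_j-x_{l+dN})$. Its eigenvalue at the frequency $\theta$ is $\sum_{d\in\mathbb Z}\chi(n(\theta+2\pi d))$. Up to negligible errors, this eigenvalue lies in $[0,1]$, equals $1$ for $|\theta|\le(1-2\eta)\omega$, and equals $0$ for $\omega<|\theta|\le\pi$. Hence $\|Q-QP\|$ is negligible. Also, by Lemma 3, for large $n$,

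$$\|Q-\Lambda\Gamma\|_2^2\le C\eta m,\tag{18}$$

where $C$ does not depend on $\eta$.

The function $K^*$ is negligible outside $[-\eta,\eta]$. So (17) shows that on $E$ the coordinates $(Q(y-y'))_j$, $j\in J_\eta$, are negligible. Define

$$T_\eta(y)=\frac16\sum_{j\in J_\eta}\lambda_j^{-2}\,[(Qy)_j]_3,$$

with the variances computed under $q$. Since $|y|$ and $|y'|$ are at most $n^C$, the difference $T_\eta(y)-T_\eta(y')$ is negligible on $E$.

The statistic $T$ has the same form, with $\Lambda\Gamma$ and $J$ in place of $Q$ and $J_\eta$. Under $q$, two such sums over $J_\eta$, built from $B,B'\in\{Q,\Lambda\Gamma\}$, have covariance

$$\frac16\sum_{j,l\in J_\eta}\lambda_j^{-2}\lambda_l^{-2}\,(BAB'^\top)_{jl}^3.$$

Both $Q$ and $\Lambda\Gamma$ have bounded operator norm and rows of squared length $O(\omega)$. By (9) and (18), the four covariances differ by $O(\sqrt\eta)$. By (7), the part of $T$ indexed by $J\setminus J_\eta$ has variance $O(\eta)$. Therefore

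$$\limsup_n\mathbf E_q(T-T_\eta)^2\le C\sqrt\eta.$$

As $p/q$ is uniformly integrable, $T-T_\eta$ tends to zero in probability under both $p$ and $q$, when first $n\to\infty$ and then $\eta\to0$. Neither $E$ nor $T$ depends on $\eta$. It follows that for every $u>0$,

$$\mathbf P\big(E\cap\{|T(y)-T(y')|>u\}\big)\to0.$$

By Lemma 3 and Theorem 2,

$$\liminf_n\mathbf P(E^c)\ge\lim_n\Big[\mathbf P\Big\{T(y)>\frac{\sigma^2}2+u\Big\}-\mathbf P\Big\{T(y')>\frac{\sigma^2}2\Big\}\Big]=\Phi\Big(\frac\sigma2-\frac u\sigma\Big)+\Phi\Big(\frac\sigma2\Big)-1.$$

Letting $u\downarrow0$ and $\kappa^2\uparrow2t$ completes the proof of (1).

*The lower bound in* (b). Consider again any coupling. The function $f$ is entire. In the disc $|z|\le3$, by 3⁰,

$$|f(z)|\le n^Ce^{(\operatorname{Im}z)^2/(2b^2)}\le e^{5/b^2}.$$

Apply the two-constants theorem to this disc slit along $[a,1-a]$. There is $\vartheta=\vartheta(a)>0$ such that $|f|\le\Delta^\vartheta e^{5/b^2}$ on $[-1,2]$ whenever $\Delta\le1$. The integral of $|f|$ over the rest of the real line is at most $n^Ce^{-1/(2b^2)}$.

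Put $t_0=6/\vartheta$. If $\Delta\le2e^{-t_0/b^2}$, then

$$\Big|\sum_{j=1}^nY_j-\sum_{j=1}^nZ_j\Big|=n\Big|\int_{-\infty}^\infty f(x)\,dx\Big|\le n^Ce^{-1/(2b^2)}\to0.$$

But $\sum Y_j$ is an integer, while $\sum Z_j$ is normal with variance at least $cn$. So the probability of this event tends to zero. □

Theorem 1 transfers limit laws from the Gaussian process to the estimate with no continuity assumption on the functional, provided that the estimate is recorded with finite precision. The precision may be exponentially fine.

**Corollary 2.** *Assume* 1⁰–3⁰*, and let $L_n\ge0$ be as in Theorem* 1(c)*. Record $\widehat\lambda_n$ and $\widetilde\lambda_n$ at the same nonrandom points of $[a,1-a]$, at most $e^{L_n}$ in number, rounding each value down to a multiple of $e^{-L_n}$. Then the total variation distance between the laws of the two records tends to zero.*

*Proof.* Put $L_n'=L_n+\log n$. By Theorem 1(c), the processes can be coupled within $e^{-3L_n'}$ with probability tending to one. The records then agree unless some recorded value of $\widetilde\lambda_n$ lies within $e^{-3L_n'}$ of a multiple of $e^{-L_n}$. Each value is normal with variance at least $c/n$, since the weights sum to one. The probability in question is thus at most $Ce^{L_n}e^{-3L_n'}(e^{L_n}+\sqrt n)\to0$. □

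In particular, every test of a simple hypothesis $\lambda=\lambda_0$, with $\lambda_0$ satisfying 2⁰, that is computed from such a record can be calibrated by simulating $\widetilde\lambda_n$. The error in the level tends to zero uniformly over all these tests.

**Remark 1.** The coupling behind (16) depends on neither the kernel nor the bandwidth. Suppose that $K$ is a continuous symmetric density with compact support, whose Fourier transform satisfies $|\psi(s)|\le Ce^{-c|s|^\beta}$ for some $0<\beta<1$. Such kernels belong to the class used in [1]. In (16) the second term then disappears, and the first becomes $\exp\{-c(\kappa^2nb^2)^{\beta/2}\}$. Hence, under 2⁰ and for $b=n^{-\gamma}$, $0<\gamma<1/2$, we have $\rho_n(e^{-L_n})\to0$ whenever $L_n=o((nb^2)^{\beta/2})$. No lower bound is claimed for these kernels.

**Remark 2.** In [1] the margin $a>0$ serves to control the bias. Here it hides the integer $\sum Y_j$, and it provides the empty arc from which the recursion in Lemma 1 starts. We have not determined the exact constant in Theorem 1(b), nor removed the logarithmic gap between the bounds near $b=n^{-1/4}$.
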